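# The time-reversible members of the generalized INARMA class

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized integer-valued ARMA (GINARMA) class of Bracher and Sobolová allows the numbers of offspring an individual has at different lags to be dependent. We ask which members of this class are time-reversible. We answer the question for arbitrary import and offspring distributions and for finite or infinite order, under two mild support conditions. The reversible models form a single family, indexed by an import rate, a dispersion parameter and an arbitrary lag distribution. Dispersion zero gives the Poisson INARMA models and their infinite-order versions. Positive dispersion gives negative binomial counterparts of every order, with an explicit joint generating function. The family is closed under binomial thinning. For every other model, the reversed series is not a branching process with independent imports of any order, so the counts alone determine the direction of time.

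## 1 Introduction

A stationary process $\{X_t\}$ is time-reversible if $\{X_{-t}\}$ has the same law. A causal ARMA process with an autoregressive part is reversible only in the Gaussian case [14], and this can be used to infer the direction of time from data [9]. For counts, a similar role is usually given to the Poisson distribution.

Bracher and Sobolová [4] introduced a GINARMA class containing many INAR and INGARCH models. They point out that one member, the Poisson INARMA(1, 1), is both reversible and closed under binomial thinning. Unlike the GINAR model of Latour [8], their class permits any dependence between the offspring at different lags. A candidate for reversibility is therefore an arbitrary multivariate count distribution. We determine which candidates work, in three steps.

- We define a family of reversible models with Poisson or negative binomial marginals and a free lag distribution. We compute its joint law and show that it is closed under thinning.
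- We prove that there are no other reversible models, even of infinite order. It suffices to assume that the reversed series is *some* branching model.
- We deduce that among GINARMA models with feedback, only the Poisson INARMA is reversible.

Section 2 gives the setting and earlier results. Section 3 introduces the reversible family, Section 4 contains the characterization, and Section 5 discusses its limits. All proofs are in the Supplement.

## 2 Preliminaries

### 2.1 GINARMA models as branching models

Following [4], we use the language of epidemics.

**Definition 1.** In a *branching model*, $I_t$ cases are imported at each time $t\in\mathbb Z$. The $I_t$ are i.i.d. with probability generating function (pgf) $h$ and mean $\tau\in(0,\infty)$. Each case at time $t$, imported or not, causes $Z_j$ cases at time $t+j$. The vectors $Z=(Z_1,Z_2,\dots)$ of different cases are i.i.d. with pgf $f$ and independent of the imports. With $m_j=\mathbb E Z_j$, we assume $R=\sum_j m_j\in(0,1)$. The number of cases at time $t$ is $X_t$.

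The process $\{X_t\}$ is stationary with mean $\mu=\tau/(1-R)$. If $z_t\in[0,1]$ equals 1 for all but finitely many $t$, then
$$\mathbb E\prod_t z_t^{X_t}=\prod_t h(s_t),\qquad s_t=z_t\,f(s_{t+1},s_{t+2},\dots),\tag{1}$$
with $s_t=1$ for large $t$. Here $s_t$ is the pgf of the family tree of a case at time $t$.

The stationary GINARMA($p,q$) model is an instance. A case creates $U_i=\kappa_i\bullet1$ exposed clusters at lag $i=1,\dots,p$. Each cluster becomes infectious after an independent further delay $W$ with pgf $(1-\sum_j\beta_j)/(1-\sum_j\beta_jx^j)$, and it then contributes $\theta*1\ge1$ cases. The imports are $I_t=\theta*\varepsilon_t$. The *Poisson INARMA* model has Poisson $\varepsilon_t$, clusters of size one and $\sum_iU_i\le1$.

Let $e_j$ be the $j$-th unit vector. We call a lag $j$ *active* if $m_j>0$, and *simple* if $\Pr(Z=e_j)>0$.

**Definition 2.** A branching model is *regular* if

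- (R1) $\Pr(I_t=0)>0$ and $\Pr(I_t=1)>0$;
- (R2) for every active lag there is a simple lag which is at least as large.

A GINARMA model is regular if
$$\Pr(\varepsilon_t=0),\quad \Pr(\varepsilon_t=1),\quad \Pr(\theta*1=1),\quad \Pr(U=e_p)\quad\text{are all positive.}\tag{2}$$
Given $\kappa_p>0$ and the assumptions of [4], the last condition holds for multinomial thinning and for thinnings that are independent across lags.

### 2.2 Known results on reversibility

An INAR(1) process is reversible exactly when its imports are Poisson [12]. Schweer [11] treats binomial thinning of order $p$, including the reversible Poisson model of Alzaid and Al-Osh [2]. The Poisson INARMA(1, 1) inherits reversibility from its representation as a thinned INAR(1) [3, 4].

At order one, linear-fractional thinning yields a reversible process with negative binomial marginals; see Aly and Bouzar [1]. Wolpert and Brown [15] show that, apart from trivial cases, the Poisson and negative binomial first-order models are the only reversible infinitely divisible Markov chains on $\mathbb N_0$. For Poisson cluster processes, Kresin et al. [7] give a third-order criterion for irreversibility which is sufficient but not necessary.

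These characterizations prescribe either the type of thinning or the Markov property. We assume neither.

## 3 A new class of reversible models

### 3.1 Model definition

**Definition 3.** Let $\tau>0$, $\psi\ge0$, and let $L$ be a random variable on $\mathbb N_0$ with $\varphi_k=\Pr(L=k)$. The *linear-fractional model* $\mathrm{LF}(\tau,\psi,L)$ is the branching model with
$$h(s)=\{1+\psi(1-s)\}^{-\tau/\psi},\qquad Z_j=\mathbf 1\{L=j\}+N_j\,\mathbf 1\{L\ge j\}.\tag{3}$$
The $N_j$ are i.i.d. geometric on $\mathbb N_0$ with mean $\psi$, independent of $L$. For $\psi=0$ we take Poisson imports and $N_j=0$. Thus $m_j=\varphi_j+\psi\Pr(L\ge j)$, and we require $0<R<1$. The model *with span $d$* is obtained by multiplying all lags by $d$.

A model with span $d$ interleaves $d$ independent copies of a model with span 1. It therefore inherits reversibility and closure under thinning, and we take $d=1$ in the rest of this section.

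### 3.2 Interpretation as an epidemic process

For $\psi=0$, each case has at most one successor, which appears after $L$ steps. This is the mechanism of the Poisson INAR($p$) and INARMA($p,q$) models. For $\psi>0$, the case also causes a geometric number of side cases at each of these $L$ steps. The imports act like $\tau/\psi$ permanently infectious sources of such side cases.

**Remark 1.** The offspring law (3) contains that of Sagitov's linear-fractional Crump–Mode–Jagers process [10], where an individual has i.i.d. geometric litters during a random lifetime. In that case $L$ is the age at the last birth. For the continuous-time analogue, Dávila Felipe and Lambert [5] found a time-reversal duality between population sizes of certain stopped forests. The reversibility in Proposition 1 is a stationary relative of their result. They do not consider a converse.

### 3.3 Stochastic properties

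Set $\varrho_0=1$, $\varrho_k=\sum_{j=1}^km_j\varrho_{k-j}$ and
$$\bar\psi=\frac{\psi}{1-R},\qquad \chi_k=\varrho_k-\psi\sum_{i=0}^{k-1}\varrho_i\quad(k\ge1).$$

**Proposition 1.** *In the $\mathrm{LF}(\tau,\psi,L)$ model, for finitely supported $x\in[-1,0]^{\mathbb Z}$,*
$$\mathbb E\prod_t(1+x_t)^{X_t}=\{1-\bar\psi S(x)\}^{-\mu/\bar\psi},\qquad S(x)=\sum_{k\ge1}\ \sum_{t_1<\dots<t_k}x_{t_1}\cdots x_{t_k}\prod_{i=1}^{k-1}\chi_{t_{i+1}-t_i}.\tag{4}$$
*For $\psi=0$ the right-hand side is $\exp\{\mu S(x)\}$. In particular the process is time-reversible. Its marginals are negative binomial (Poisson if $\psi=0$) with mean $\mu$ and variance $\mu(1+\bar\psi)$, and its autocorrelation function is*
$$\rho_X(k)=\frac{\varrho_k+\psi\sum_{i\ge k}\varrho_i}{1+\bar\psi}.$$

**Remark 2.** By the matrix determinant lemma, $1-\bar\psi S(x)=\det\{I-K\operatorname{diag}(x)\}$, where $K_{tu}=\bar\psi+\chi_{u-t}\mathbf 1\{u>t\}$. For $\psi>0$, the joint laws are thus multivariate negative binomial in the sense of [13], with a non-symmetric kernel.

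The second property noted in [4] for the Poisson INARMA(1, 1) also extends to the whole family.

**Proposition 2.** *If $\{X_t\}$ is an LF model and $0<\pi<1$, then the independently thinned process $\{\pi\circ X_t\}$ has the law of an LF model.*

The new lag distribution has unbounded support, so infinite order arises even from an underreported first-order model. Within the LF family, overdispersion does not make the reporting probability identifiable.

## 4 Characterizing reversibility

### 4.1 General offspring distributions

**Theorem 1.** *For a regular branching model $\{X_t\}$, the following are equivalent.*

1. *$\{X_t\}$ is time-reversible.*
2. *$\{X_{-t}\}$ has the law of some branching model, regular or not.*
3. *The import and offspring distributions are those of an LF model with some span $d$.*

In the proof, two time points are enough to force Poisson or negative binomial imports. In the negative binomial case, statement 2 then makes a power of a certain generating function affine in its last argument. The main work is to show that this property determines the whole dependence structure of $Z$. For finite order, we compare orders of poles. For infinite order, we continue $f$ analytically to a larger polydisc and show that it has zeros there. Any departure from (3) would produce a singularity at these zeros.

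**Remark 3.** Neither part of (R1) can be dropped. Let $\{Y_t\}$ be the first-order LF model with geometric offspring and negative binomial imports of shape $\alpha+1$, where $\alpha>0$.

- The process $\{Y_t+1\}$ is a branching model with the same offspring. Its imports are one plus a negative binomial of shape $\alpha$.
- The process $\{2Y_t\}$ is a branching model with doubled imports. Its offspring are twice a negative binomial of shape $1/2$.

Both are reversible, and neither is an LF model.

### 4.2 GINARMA and INGARCH models

**Corollary 1.** *Consider a stationary GINARMA($p,q$) model satisfying (2).*

*(a) If some $\beta_j>0$, it is reversible if and only if it is a Poisson INARMA model.*

*(b) If all $\beta_j=0$, it is reversible if and only if it is an LF model with $dL\le p$ almost surely.*

Thus the class of [4] contains a $(p+2)$-parameter family of overdispersed reversible models for each $p$. For $p\ge2$, generic members of this family have dependent offspring.

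**Corollary 2.** *Consider a stationary compound Poisson INGARCH($p,q$) model with $\Pr(\theta*1=1)>0$. It is reversible if and only if, for some $\psi>0$ and $k,d\ge1$, its conditional law is negative binomial with variance $(1+\psi)\lambda_t$ and mean*
$$\lambda_t=\tau+\psi\,(X_{t-d}+X_{t-2d}+\dots+X_{t-kd}).$$

## 5 Discussion

Reversibility leaves the lag distribution free, but fixes the rest of the model up to two numbers. Side cases must arise at a constant rate, and imports must have the same dispersion as side cases. A reversible model can therefore be overdispersed and have any order. Outside the LF family, no choice of order, imports or thinning reproduces the reversed series exactly.

We do not know whether (R2) can be removed. It excludes models in which all sufficiently late offspring must have siblings. Theorem 1 also concerns laws only, and does not say how long a series must be before its direction can be detected. Finally, (4) may be a useful starting point for inference in LF models, which we have not pursued.

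---

# Supplementary material

## A Proofs for Section 3

### A.1 Joint generating function, Proposition 1

Use (1) with $z_t=1+x_t$ and put $y_t=1-s_t$. Then $\sum_ty_t<\infty$, because $y_t$ is at most the expected number of cases in the support of $x$ from a tree rooted at $t$. Define
$$\Delta_t=\prod_{u\ge t}(1+\psi y_u),\qquad Y_t=y_t\Delta_{t+1},\qquad M_t=\Delta_{t+1}f(s_{t+1},s_{t+2},\dots).$$
Then $\Delta_t=1+\psi\sum_{u\ge t}Y_u$. By (3),
$$M_t=\varphi_0\Delta_{t+1}+\sum_{k\ge1}\varphi_k\,s_{t+k}\Delta_{t+k+1}=\Delta_{t+1}-\sum_{j\ge1}m_jY_{t+j},$$
where we used $s_{t+k}\Delta_{t+k+1}=\Delta_{t+1}-\psi\sum_{j=1}^kY_{t+j}-Y_{t+k}$. It follows that
$$Y_t=\Delta_{t+1}-z_tM_t=\sum_jm_jY_{t+j}-x_tM_t,\qquad\text{so}\qquad Y_t=-\sum_{k\ge0}\varrho_kx_{t+k}M_{t+k}.$$
Substituting this into $M_t=\Delta_{t+1}-Y_t-x_tM_t$ gives
$$M_t=1+\sum_{k\ge1}\chi_kx_{t+k}M_{t+k}.$$
Iteration yields $\sum_tx_tM_t=S(x)$, and hence $\sum_tY_t=-S(x)/(1-R)$. Since $\prod_th(s_t)$ equals $(1+\psi\sum_tY_t)^{-\tau/\psi}$, or $\exp(-\tau\sum_tY_t)$ for $\psi=0$, we obtain (4).

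The polynomial $S$ is unchanged by $x_t\mapsto x_{-t}$, which proves reversibility. Taking a single non-zero $x_t$ gives the marginals. The covariance at lag $k\ge1$ is the coefficient of $x_0x_k$ in the logarithm of (4), namely $\mu(\chi_k+\bar\psi)$. Now use $\bar\psi=\psi\sum_{i\ge0}\varrho_i$. ∎

### A.2 Closure under thinning, Proposition 2

Thinning replaces $x$ by $\pi x$ in (4). Equivalently, it replaces $(\mu,\bar\psi,\chi)$ by $(\pi\mu,\pi\bar\psi,\pi\chi)$. We look for an LF model with these values, and mark its parameters by a star.

Write $\varphi(x)$, $m(x)$ and $\chi(x)$ for the generating functions summed over $k\ge1$, and let $a=1+\psi$. The definitions give
$$1+\chi(x)=\frac{1-ax}{(1-x)\{1-m(x)\}},\qquad (1-x)\{1-m(x)\}=(1-ax)\{1-\varphi(x)\}+\psi\varphi_0x.$$
Hence $\chi=\nu/(1-\nu)$, where
$$\nu(x)=\varphi(x)-\frac{\psi\varphi_0x}{1-ax}.\tag{S1}$$
So $\chi^*=\pi\chi$ is equivalent to $\nu^*=\pi\nu/\{1-(1-\pi)\nu\}$. If $\psi=0$, take $\psi^*=0$ and $\varphi^*=\nu^*$.

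Let $\psi>0$. On the unit circle,
$$\nu(x)=\varphi(x)+\varphi_0\frac{\psi}{a}\sum_{k\ge0}(ax)^{-k}.$$
This is the pgf of a law on $\mathbb Z$ with mean $\mathbb EL-\varphi_0/\psi=-1/\bar\psi$. Therefore $\nu^*$ is the pgf of a geometric sum of such variables, with mean $-1/(\pi\bar\psi)$.

In the unit disc $\nu$ has exactly one pole, which is simple, and on the circle $|(1-\pi)\nu|<1$. By the argument principle, $1-(1-\pi)\nu$ has exactly one zero in the disc, say $1/a^*$. This is the only pole of $\nu^*$ there. As $\nu^*(0)=0$, we can write
$$\nu^*(x)=\varphi^*(x)-\frac{Kx}{1-a^*x},$$
with $K\ne0$ and with $\varphi^*$ holomorphic in the disc and zero at 0.

The Fourier coefficients of $\nu^*$ are non-negative and sum to one. Hence $\varphi^*_k\ge0$, $\psi^*=a^*-1>0$ and $K=\psi^*\{1-\varphi^*(1)\}$. Thus $\nu^*$ has the form (S1). Its mean shows that $(1-R^*)/\psi^*=1/(\pi\bar\psi)$, so $R^*<1$ and $\bar\psi^*=\pi\bar\psi$.

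In both cases, $\tau^*=\pi\mu(1-R^*)$ gives the required mean. ∎

## B Proofs for Section 4

In Theorem 1, statement 3 implies statement 1 by Proposition 1, and statement 1 trivially implies statement 2. In B.1–B.6 we assume statement 2 and prove statement 3. We write $f_0=\Pr(Z=0)\ge1-R>0$.

### B.1 Isolated outbreaks

For $z=(z_l,\dots,z_n)\in[0,1]^{n-l+1}$, define backwards from $t=n$
$$s_t=z_tf(s_{t+1},\dots,s_n,0,0,\dots),\qquad \Pi(z)=\prod_{t=l}^n\frac{h(s_t)}{h(0)}.\tag{S2}$$

**Lemma S1.** *In any branching model with $h(0)>0$,*
$$\Pi(z)=\lim_{M\to\infty}\frac{\mathbb E\big[\prod_{t=l}^nz_t^{X_t};\ X_t=0\text{ for }t\in[-M,M]\setminus[l,n]\big]}{\Pr(X_t=0\text{ for }t\in[-M,M])}.$$

*Proof.* Extend $z$ by 0 on the rest of $[-M,M]$ and by 1 outside. Let $s^M_t(z)$ solve the recursion in (1). The ratio equals $\prod_th(s^M_t(z))/h(s^M_t(0))$. Its denominator is positive because $h(0)>0$ and $\sum_t\{1-s^M_t(0)\}<\infty$.

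The factors with $t>n$ or $-M\le t<l$ equal one. For $l\le t\le n$ we have $s^M_t(0)=0$ and $s^M_t(z)\to s_t$. For $t<-M$, the difference $s_t^M(z)-s_t^M(0)\ge0$ is at most the probability that, in a tree rooted at $t$, some case before time $-M$ has a child in $[l,n]$. The sum of these probabilities over $t$ is at most
$$\frac{n-l+1}{1-R}\sum_{j>M+l}m_j,$$
which tends to zero. Since $\log h$ is Lipschitz on $[0,1]$, the claim follows. ∎

Mark the branching model of $\{X_{-t}\}$ by a tilde. We have $\tilde h(0)\ge\Pr(X_0=0)>0$, so the lemma applies to both models and gives
$$\Pi(z_l,\dots,z_n)=\tilde\Pi(z_n,\dots,z_l).\tag{S3}$$

### B.2 The import distribution

**Lemma S2.** *One of the following holds, in each case for all $l\le n$.*

- *The imports are Poisson, and $\sum_{t=l}^ns_t$ is affine in $z_n$.*
- *We have $h(s)\propto(1-cs)^{-\alpha}$ with $0<c<1$ and $\alpha>0$, and $\prod_{t=l}^n(1-cs_t)$ is affine in $z_n$.*

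*Proof.* Let $K(u)=\log\{h(f_0u)/h(0)\}=K_1u+K_2u^2+\dots$. By (R1), $K_1>0$. Equation (S3) with $l=n$ shows that $\tilde K=K$.

Take a simple lag $j$ and put $\lambda=\Pr(Z=e_j)$. Apply (S3) with $z_0=u$, $z_j=v$ and zeros in between. This gives
$$K(ug(v))+K(v)=K(v\tilde g(u))+K(u),$$
where $g(v)=f(f_0ve_j)/f_0=1+\lambda v+\dots$ and $\tilde g$ is defined likewise. Comparing the coefficients of $v$, and then those of $u$, yields
$$\tilde g(u)=1+\lambda uK'(u)/K_1,\qquad g(v)=1+\lambda vK'(v)/K_1.$$
The coefficients of $u^2$ give
$$K_2\{g(v)^2-1\}=\frac{2\lambda K_2}{K_1}vK'(v)+\frac{\lambda^2}2v^2K''(v),$$
which reduces to $K''=2K_2K'^2/K_1^2$. Hence $K'(v)=K_1/(1-\gamma v)$ with $\gamma=2K_2/K_1$.

The series $g(v)=1+\lambda v/(1-\gamma v)$ has non-negative coefficients, so $\gamma\ge0$. If $\gamma=0$, the imports are Poisson. Otherwise $h$ has the stated form with $\alpha=K_1/\gamma$ and $c=\gamma/f_0$, and $c<1$ since $h$ converges at 1.

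Finally, by (S3),
$$\Pi(z)=\exp\{K(z_nB)\}\,\tilde\Pi(z_{n-1},\dots,z_l),$$
where $B$ does not depend on $z_n$. So $\log\Pi$ in the first case, and $\Pi^{-1/\alpha}$ in the second, is affine in $z_n$. ∎

From now on we use only (R2) and Lemma S2. Let $d$ be the greatest common divisor of the active lags. By restricting $z$ to $d\mathbb Z$ and rescaling time, we may assume $d=1$.

### B.3 Transmission chains and the Poisson case

Fix a finite set $J$ of active lags with greatest common divisor 1. For each $i\in J$, fix a value of $Z$ which has positive probability and a non-zero $i$-th entry. Let $\ell$ bound all lags occurring in these vectors.

**Lemma S3.** *There is an $n_0$ such that $\partial s_t/\partial z_n>0$ in (S2) whenever $n-t\ge n_0$, $z_t,\dots,z_{n-1}>0$ and $z_n\ge0$.*

*Proof.* Let $j$ be a simple lag. Every large $n-t$ equals $\ell j$ plus a sum of elements of $J$. Starting at $t$, follow a chain of infections with these elements as steps, using the fixed offspring vectors. Finish with $\ell$ steps with $Z=e_j$, and let all other cases be childless. This tree has positive probability, lies in $[t,n]$, and has exactly one case at $n$. It contributes to $s_t$ a positive multiple of a monomial of degree one in $z_n$. ∎

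Suppose the imports are Poisson. By Lemma S2 with $l=0$ and $l=1$, $f(s_1,\dots,s_n,0,\dots)$ is affine in $z_n$. All series involved have non-negative coefficients. A monomial of $f$ of degree at least two would have a positive second derivative in $z_n$ for large $n$, by Lemma S3. Hence $\sum_jZ_j\le1$, which is (3) with $\psi=0$.

### B.4 The negative binomial case: reduction and finite order

We rescale, writing $s_t$ for $cs_t$ and $z_t$ for $\gamma z_t$, where $\gamma=cf_0$. Put
$$F(s)=f(s/c)/f_0,\qquad F_t=F(s_{t+1},s_{t+2},\dots),\qquad D_t=\prod_{u\ge t}(1-s_u),\qquad r_t=\frac1{1-s_t}.$$
Then $s_t=z_tF_t$, $F(0)=1$, and $F$ has non-negative coefficients. We write $F$ also for $F_0$. Only finitely many $z_t$ are non-zero at any time, and $z\mapsto s$ is triangular and locally invertible at 0.

For $|z_t|\le\gamma$, all series converge and $|s_t|\le c$. In this region,
$$|F-1|\le f_0^{-1}\sum_{j\ge t}m_j\qquad\text{if }z_1=\dots=z_{t-1}=0.\tag{S4}$$

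Call a power series $\Psi(s_1,s_2,\dots)$ *admissible* if, for every $n\ge1$, the series $D_1\Psi$ is affine in $z_n$ when $z_{n+1}=z_{n+2}=\dots=0$. By Lemma S2, every $D_t$ has this affine property. Hence $r_1\cdots r_k=D_{k+1}/D_1$ is admissible for $k\ge0$. So is $F$, because $D_0=D_1-z_0D_1F$.

Let $b_k$ be the coefficient of $s_k$ in $F$, which is positive exactly for simple $k$. Then
$$\Psi_*=F-1-\sum_{k\ge1}b_k\,r_1\cdots r_{k-1}(r_k-1)$$
is admissible and has no constant or linear terms.

**It suffices to show that $\Psi_*=0$.** Indeed, $r_1\cdots r_{k-1}(r_k-1)$ is the sum of all monomials whose last variable is $s_k$. So $\Psi_*=0$ means that
$$\Pr(Z=\mathbf a)=f_0\,b_k\,c^{a_1+\dots+a_k}\quad\text{whenever the last non-zero entry of }\mathbf a\text{ is }a_k.\tag{S5}$$
Let $L$ be the last lag with offspring, and $L=0$ if there are none. By (S5), given $L=k$, the variables $Z_1,\dots,Z_{k-1},Z_k-1$ are i.i.d. geometric with mean $\psi=c/(1-c)$. Also $h(s)=\{1+\psi(1-s)\}^{-\alpha}$. This is (3).

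We will use the affine property in the following form. Let $v=z_n$ be the last non-zero variable, and fix $z_{t+1},\dots,z_{n-1}\in[0,\gamma]$. Since $D_{t+1}$ and $D_{t+1}F_t$ are affine in $v$,
$$D_{t+1}(v)=D_{t+1}(0)(1-C_tv),\qquad F_t(v)=A_t+\frac{B_tv}{1-C_tv}\qquad(t<n).\tag{S6}$$
Here $A_t=F_t(0)\ge1$, $B_t=\partial_vF_t(0)$ and $C_t=\sum_{u>t}r_u\,\partial_vs_u|_{v=0}\ge1$.

**Finite order.** Suppose there is a largest active lag $p$. By (R2), $b_p>0$, and $\Psi_*$ depends only on $s_1,\dots,s_p$. Take $n\ge2p+n_0$ and fix $z_{p+1},\dots,z_{n-1}\in(0,\gamma)$.

Let $F_t^\circ$ denote $F_t$ at $z_1=\dots=z_p=0$. For $1\le t\le p$, it has the form (S6) with $C_t=C_p$ and $B_t\ge b_p\,\partial_vs_{t+p}(0)>0$. So each $F^\circ_t$ has a simple pole at $v=1/C_p$.

Suppose $\Psi_*\neq0$, and let $s_1^{a_1}\cdots s_p^{a_p}$ be one of its monomials of minimal degree $k\ge2$. The coefficient of $z_1^{a_1}\cdots z_p^{a_p}$ in $D_1\Psi_*$ is a non-zero multiple of
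$$D_{p+1}(v)\prod_{t=1}^pF_t^\circ(v)^{a_t}.$$
This rational function has a pole of order $k-1\ge1$ at $1/C_p$. It is not affine in $v$, which contradicts admissibility.

### B.5 Infinite order: continuation and zeros

Now suppose there are infinitely many active lags. By (R2), there are infinitely many simple lags. Call a series in $s_1,s_2,\dots$ *convergent* if, for every $N$, its restriction to $s_1,\dots,s_N$ converges absolutely on the open unit polydisc. So far $F$ is only known to converge for $|s_j|\le c$.

**Lemma S4.** *$F$ is convergent.*

*Proof.* Fix $N$ and $\sigma\in(0,1)$. Choose a simple lag $j>N$ and $n\ge N+j+n_0$, and fix $z_{N+1},\dots,z_{n-1}\in(0,\gamma)$. For $0\le t\le N$ and all $z_1,\dots,z_N\in[0,\gamma]$, Lemma S3 gives
$$B_t\ge b_j\,\partial_vs_{t+j}(0)\ge B_*>0,$$
with $B_*$ independent of $z_1,\dots,z_N$. Choose $v\in(0,1/C_N)$ with $B_*v/(1-C_Nv)\ge1/\gamma$.

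We now choose $z_N,\dots,z_1$ in turn, keeping $0<1-C_tv\le1-C_Nv$. If this holds at $t$, then (S6) gives $1/\gamma\le F_t(v)<\infty$. Set $z_t=\sigma/F_t(v)\le\gamma$. Then $s_t(0)\le s_t(v)=\sigma$, and
$$1-C_{t-1}v=(1-C_tv)\,\frac{1-\sigma}{1-s_t(0)}\in(0,\,1-C_tv].$$
At the end we have $C_0v<1$, so the series of $F_0$ in $v$ converges at this point. All coefficients are non-negative, so we may rearrange and obtain $F(\sigma,\dots,\sigma,0,\dots)\le F_0(v)<\infty$, with $N$ entries equal to $\sigma$. ∎

Consider the open set of $z\in\mathbb C^M$ for which the recursion gives $|s_M|<1,\dots,|s_1|<1$. Let $\Omega_M$ be its connected component containing 0. Every convergent series defines a holomorphic function of $z$ on $\Omega_M$, and $\Omega_M\times\{0\}\subset\Omega_{M+1}$. Put $\Phi=D_1F$ and $\partial_t=\partial/\partial z_t$.

**Lemma S5.** *For every sufficiently large simple lag $n$, there is $z^*\in\Omega_n$ with $\Phi(z^*)=0$ and $\partial_n\Phi(z^*)\neq0$.*

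*Proof.* Fix simple lags $j<j'$, and let $n>j'$ be simple. Set all variables to zero except $x=z_{n-j'}$, $y=z_{n-j}$ and $v=z_n$. Near the origin, the affine property gives
$$\begin{aligned}F_{n-j}&=1+b_j\,v\,r_n,\\ F_{n-j'}&=P(y)+Q(y)\,v\,r_{n-j}r_n,\\ F&=P_n(x,y)+Q_n(x,y)\,v\,r_{n-j'}r_{n-j}r_n.\end{aligned}\tag{S7}$$
Here $P_n$ and $Q_n$ are the values of $F$ and $D_1\partial_vF$ at $v=0$. The functions $P$ and $Q$ are defined in the same way from $F_{n-j'}$, and do not depend on $n$. All four are holomorphic for $|x|,|y|<\gamma$, with $Q(0)=b_{j'}>0$ and $Q_n(0,0)=b_n>0$.

By (S4) and Cauchy's estimates, as $n\to\infty$ we have $b_n\to0$, and $P_n\to1$ and $\nabla Q_n\to0$ uniformly near $(0,0)$.

Let $\zeta=(1+\sqrt{-3})/2$, so that $\zeta^3=-1$. Note that $|s|<1$ if and only if $\operatorname{Re}\{1/(1-s)\}>1/2$. Hence $\sigma=1-1/(2\zeta)$ satisfies $|\sigma|<1$. Let $w$ range over a small closed disc in the open right half-plane, centred at $\zeta/4$. Define in turn
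$$v=1-b_n/w,\qquad y=\sigma/F_{n-j},\qquad x=\sigma/F_{n-j'}.$$
Then $r_n=w/b_n$, so $|v|<1$ for large $n$, and $r_{n-j}=r_{n-j'}=2\zeta$.

Move from the origin along straight segments to $(0,0,v)$, then to $(0,y,v)$, then to $(x,y,v)$. All $|s_t|$ stay below 1 on this path. The first line of (S7) gives $y=O(b_n)$. The second line therefore continues analytically along the path and gives $x=O(b_n)$. So the third line continues as well, and the endpoint lies in $\Omega_n$.

At the endpoint, $Q_n(x,y)=b_n\{1+o(1)\}$. Therefore
$$F\longrightarrow1+4\zeta^2w\qquad\text{uniformly in }w.$$
The limit vanishes at $w=\zeta/4$. By Hurwitz's theorem, for large $n$ the function $F$ vanishes at some $w$. Let $z^*$ be the corresponding point.

With $x,y$ fixed, $\Phi=D_1P_n+Q_nv$ agrees near $z^*$ with an affine function of $v$. The value of that function at $v=0$ is $D_1(x,y,0)P_n(x,y)\ne0$. Since it vanishes at $z^*$, its slope is non-zero. ∎

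By the implicit function theorem, the zero set of $\Phi$ near $z^*$ is a graph, with $z_n$ a function of the other coordinates. This remains true in $\Omega_M$ for $M\ge n$, after padding $z^*$ with zeros.

### B.6 Infinite order: conclusion

Let $\Psi$ be convergent and admissible, and expand
$$(1-s_1)\Psi=\sum_{k\ge0}s_1^k\,G_k(s_2,s_3,\dots).$$
The $G_k$ are convergent, and
$$D_1\Psi=\sum_{k\ge0}z_1^k\,D_2\,F_1^k\,G_k(s_2,s_3,\dots).\tag{S8}$$
Comparing powers of $z_1$ and shifting time by one shows that every $F^kG_k$ is admissible.

**Lemma S6.** *Let $G$ be convergent and $F^kG$ admissible.*

*(a) If $k\ge2$, then $G=0$.*

*(b) If $k=1$, then $G$ is constant.*

*Proof of (a).* Take $n$ and $z^*$ from Lemma S5. By the identity theorem, $\partial_n^2(D_1F^kG)=0$ on $\Omega_n$. The function $D_1F^kG$ also vanishes to second order on the graph through $z^*$. It is therefore zero near $z^*$, and hence on $\Omega_n$. So $G$ vanishes when restricted to $s_1,\dots,s_n$, and $n$ can be arbitrarily large.

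*Proof of (b).* By (a), only the terms $k=0,1$ occur in (S8). So for every convergent admissible $\Psi$, the function $D_1\Psi$ is affine in $z_1$. Both terms in (S8) are shifts of functions of the same kind. By induction, $D_1\Psi$ is affine in each variable $z_t$, and not only in the last one.

Write $g(z)=G(s(z))$. Then $\Phi$ and $g\Phi$ are affine in each variable. We proceed in three steps.

*Step 1: $\partial_ng=0$ on $\Omega_M$ for large simple $n$ and all $M\ge n$.* Near $z^*$, the functions $\Phi$ and $g\Phi$ are affine in $z_n$ and have a common zero. So their ratio does not depend on $z_n$. The identity theorem extends this to $\Omega_M$.

*Step 2: $g$ depends on only finitely many $z_t$.* Call $t\ne u$ *linked* if $\partial_t\partial_u\log\Phi$ is not identically zero near the origin of $\mathbb C^M$. If $t,u$ are linked and $\partial_tg\equiv0$, then $\partial_ug\equiv0$. Otherwise $\partial_u^2(g\Phi)=0$ would give
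$$\partial_u\log\Phi=-\frac{\partial_u^2g}{2\,\partial_ug},$$
and the right-hand side does not depend on $z_t$.

Let $i\in J$, and let $\mathbf a$ be the offspring vector fixed for $i$ in B.3. Consider the monomial $z_t\prod_jz_{t+j}^{a_j}$, which contains both $z_t$ and $z_{t+i}$. Its coefficient in $-\log D_1=\sum_{u\ge1}\sum_{k\ge1}s_u^k/k$ is positive and does not depend on $t$. Its coefficient in $\log F$ tends to zero as $t\to\infty$, by (S4) and Cauchy's estimates.

Since $\log\Phi=\log D_1+\log F$, there is a $T$ such that $t$ and $t+i$ are linked whenever $t\ge T$, $i\in J$ and $M\ge t+\ell$. The set $J$ has greatest common divisor 1, so any two integers $\ge T$ are joined by a finite chain of links once $M$ is large. With Step 1, this shows that $g$ does not depend on any $z_u$ with $u\ge T$.

*Step 3: $G$ is constant.* Otherwise, let $s_t$ be the first variable on which $G$ depends, and write
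$$G=\sum_{k\ge0}s_t^kH_k(s_{t+1},s_{t+2},\dots),$$
where $H_k\neq0$ for some $k\ge1$. The coefficient of $z_t^k$ in $g$ is $F_t^kH_k$. By Step 2 and a time shift, $F^kH_k$ does not depend on $z_n$ for large $n$. It vanishes on the graph through $z^*$, hence near $z^*$, hence on $\Omega_n$. This gives $H_k=0$, a contradiction. ∎

**End of the proof of Theorem 1.** Let $\Psi$ be convergent and admissible, with no constant or linear terms. By Lemma S6,
$$(1-s_1)\Psi=G_0(s_2,s_3,\dots)+s_1G_1$$
with $G_1$ constant. Comparing linear terms gives $G_1=0$. Thus $\Psi=r_1G_0(s_2,s_3,\dots)$, where $G_0=\Psi(0,\cdot)$ is again convergent and admissible, with no constant or linear terms. After $N$ repetitions,
$$\Psi=r_1\cdots r_N\,\Psi(0,\dots,0,s_{N+1},s_{N+2},\dots).$$
So $\Psi$ vanishes when restricted to $s_1,\dots,s_N$, for every $N$. By Lemma S4 this applies to $\Psi_*$, and therefore $\Psi_*=0$. ∎

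### B.7 GINARMA and INGARCH models, Corollaries 1 and 2

*Corollary 1.* Part (b) is immediate from Theorem 1. For part (a), a GINARMA model satisfies (3) with $\psi=0$ exactly when its imports are Poisson and each case has at most one offspring. This is the Poisson INARMA model. It remains to exclude $\psi>0$.

In that case (S5) gives
$$\Pr(Z=e_{n-d}+e_n)=c\,\Pr(Z=e_n)$$
for every simple lag $n>d$. Since some $\beta_j>0$, the sequence $w_k=\Pr(W=k)$ has infinite support, and it tends to zero. So there are arbitrarily large $k$ with $0<w_k=\max_{i\ge k}w_i$. For $n=p+k$,
$$\Pr(Z=e_n)\ge\Pr(U=e_p)\Pr(\theta*1=1)\,w_k.$$
The event $Z=e_{n-d}+e_n$ requires exactly two clusters, one arriving at $n$ and one at $n-d$. Its probability is at most $2w_k\max_{i\ge k-d}w_i=o(w_k)$. This is a contradiction. ∎

*Corollary 2.* Write the stationary conditional mean as $\lambda_t=\tau+\sum_jm_jX_{t-j}$. The conditional pgf is $h^{\lambda_t/\tau}$, where $h$ is the compound Poisson pgf with mean $\tau$. The process is thus the branching model with independent $Z_j$ having pgfs $h^{m_j/\tau}$; compare [4, 6]. It is regular, since every active lag is simple.

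The offspring are unbounded, so reversibility requires $\psi>0$. After dividing the lags by $d$, we then have $F=\prod_jr_j^{a_j}$ with $a_j=m_j/\psi$. By (S5), the coefficients of $s_j$, $s_j^2$ and $s_is_j$ agree for $i<j$. That is,
$$a_j=\tfrac12a_j(a_j+1)=a_ia_j.$$
Since $\sum_ja_j<\infty$, it follows that $(a_j)=(1,\dots,1,0,0,\dots)$. Conversely,
$$r_1\cdots r_k=1+\sum_{j=1}^kr_1\cdots r_{j-1}(r_j-1),$$
so these models satisfy (S5) and are reversible. ∎
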